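# The Critical Penalty and a Cube-Root Smoothness Law for BP Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A squared penalty makes the response of a BP network smoother, and too large a penalty makes it constant. We quantify both effects for logistic networks with one hidden layer and binary inputs. If the squared norm of the weights is at most $B$, then flipping each input bit with probability $\delta$ changes the output on average by at most $B^{1/3}\sqrt\delta$, up to a logarithmic factor. The bound does not depend on the numbers of inputs and hidden units, and the exponent $1/3$ is optimal. For the $n$-bit parity problem, the penalty parameter above which the zero network minimizes the penalized mean square error is $n^{-3/2}$ up to logarithmic factors, for every width of at least two. Explicit networks attain both exponents.

**Key words:** BP neural network, penalty, parity problem, noise sensitivity, random restriction

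**MR subject classification:** 68T05, 92B20, 68Q17

## 1 Introduction

Adding a multiple $\lambda\|W\|^2$ of the squared weight norm to the error is a standard way to regularize a neural network (see [2]). Shao, Wu and Liu [1] study the online gradient method with this penalty and a fixed order of samples (OGM-PF). They motivate the penalty by the smoother response it should produce, and they test the method on 3-bit parity.

Their Table 4.1 shows an effect that their theorems do not address. At $\lambda=0.001$ the network fits the data, with $\|W\|\approx13.8$. From $\lambda=0.005$ on, $\|W\|<1$ and the square error is $0.25$, the error of the constant output $1/2$. This leads us to ask: *how much smoothness does a given penalty enforce, and how large can the penalty be before it no longer pays to fit $n$-bit parity?* We show that the penalty suppresses Fourier degrees above about $\lambda^{-2/3}$, and that the critical penalty is about $n^{-3/2}$.

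The usual Lipschitz estimate bounds the noise sensitivity by $O(\|W\|^2\sqrt\delta)$, and so bounds the critical penalty only by $O(n^{-1/2})$. Sharper results concern other models or other measures of size.

- For ReLU units, weight decay is equivalent to a variation norm. Ardeshir, Hsu and Sanford [3] prove that parity has norm $\Theta(n)$, although networks using a single direction need $\Theta(n^{3/2})$. We show that logistic units cannot save a power of $n$ by using many directions.
- Depth-two threshold circuits approximate parity with $O(\sqrt n)$ gates [4], and they need nearly $n^{3/2}$ wires to do so (Chen, Santhanam and Srinivasan [5]; Kane and Williams [6]).
- Li, Reichman, Williams and Wu [7] study the gate, weight and wire complexity of sigmoid circuits. At depth two, they show that $n^{1/2-\Omega(1)}$ gates with polynomially bounded weights have vanishing correlation with parity.

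The squared norm bounds neither the number of gates nor the number of wires. It permits arbitrarily many fully connected units with small weights. We know of no earlier result that determines either exponent for this norm.

Our division of the hidden units into heavy and light ones is modelled on the wire bounds of [5] and [6]. We also use the random blocks of Peres [8] and the recent solution of the asymptotic Gotsman–Linial conjecture [9]. Two further ingredients are needed. The first is a restriction lemma that depends only on the weight norm. The second says that a sigmoid of a low-degree polynomial has *no* advantage over a constant on parity; a merely small advantage would not locate the critical penalty. Razborov and Viola [11] proved a zero-advantage statement of this kind for exact agreement of real polynomials with parity.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences. A subscript $\varepsilon$ allows dependence on $\varepsilon$.

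Section 2 fixes the model and Section 3 states the theorems. Section 4 constructs the networks that attain the exponents. The lemmas and the remaining proofs are in the Appendix.

## 2 BP Network with Penalty

We use the network of [1], with $n$ inputs, $q$ hidden units and $g(t)=1/(1+e^{-t})$. The weights are $W=(w_0,w_1,\dots,w_q)$, where $w_0\in\mathbf R^q$ and $w_i\in\mathbf R^n$. The output at $\xi\in\{0,1\}^n$ is
$$\zeta(\xi)=g(z(\xi)),\qquad z(\xi)=\sum_{i=1}^q w_{0i}\,g(w_i\cdot\xi).\tag{2.1}$$
For samples $\{\xi^j,O^j\}_{j=1}^J$ put
$$\tilde E(W)=\frac1{2J}\sum_{j=1}^J\big(O^j-\zeta(\xi^j)\big)^2,\qquad E(W)=\tilde E(W)+\lambda\|W\|^2,\quad\lambda>0.\tag{2.2}$$
This is the error function of [1] divided by $J$, so the parameter in formula (2.2) of [1] equals $J\lambda$.

Let $\xi$ be uniform on $\{0,1\}^n$, and obtain $\xi'$ by flipping each bit independently with probability $\delta\in(0,1/2]$. The *noise sensitivity* of a function $f$ is
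$$\mathrm{NS}_\delta(f)=\mathbb E|f(\xi)-f(\xi')|.$$
We also regard $f$ as a function of $x=2\xi-1\in\{\pm1\}^n$, with Fourier expansion $f=\sum_A\hat f(A)\prod_{k\in A}x_k$.

In the *parity problem* the samples are all $2^n$ inputs, with $O=1$ if $\sum_k\xi_k$ is odd and $O=0$ otherwise. Put $\chi=2O-1$. Then $\tilde E(0)=1/8$, and
$$\frac18-\tilde E(W)=\frac18\,\mathbb E\,\gamma(\chi z/2),\qquad \gamma(u)=2\tanh u-\tanh^2u.\tag{2.3}$$
We have $\gamma(0)=0$, $-3\le\gamma\le1$ and $0\le\gamma'\le3$. Define the *critical penalty*
$$\lambda_c(n,q)=\sup_{W\ne0}\frac{1/8-\tilde E(W)}{\|W\|^2}.\tag{2.4}$$
For $\lambda>\lambda_c$ the zero network is the unique global minimizer of $E$. For $\lambda<\lambda_c$ it is not a global minimizer.

## 3 Main Theorems

**Theorem 3.1** (Smoothness) *For all $n$ and $q$, all $B\ge2$ and $0<\delta\le1/2$, every network with $\|W\|^2\le B$ satisfies*
$$\mathrm{NS}_\delta(\zeta)\le C\,B^{1/3}\sqrt\delta\,\ln^2(B/\delta).\tag{3.1}$$
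*Conversely, for all $B\ge C$ and $0<\delta\le1/2$, some network with $\|W\|^2\le B$ has $\mathrm{NS}_\delta(\zeta)\ge c\min\{1,B^{1/3}\sqrt\delta\}$.*

The next two theorems concern the parity problem.

**Theorem 3.2** (Cost of parity) *Fix $0<\varepsilon<1/8$ and let $n$ be sufficiently large. Every network with $\tilde E(W)\le\varepsilon$ has $\|W\|^2\ge c_\varepsilon n^{3/2}/\ln^6n$. Some network with $q\le C_\varepsilon\sqrt n$ has $\tilde E(W)\le\varepsilon$ and $\|W\|^2\le C_\varepsilon n^{3/2}/\ln^2n$.*

**Theorem 3.3** (Critical penalty) *Fix $0<\varepsilon<1/8$. For all sufficiently large $n$ and all $q\ge2$ the following hold.*

(i) *The critical penalty satisfies*
$$c\,n^{-3/2}\le\lambda_c(n,q)\le C\,n^{-3/2}\ln^{12}n.\tag{3.2}$$

(ii) *If $q\ge C_\varepsilon\sqrt n$ and $\lambda\le c_\varepsilon n^{-3/2}\ln^2n$, then every global minimizer of $E$ has $\tilde E(W)\le\varepsilon$.*

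(iii) *If $\lambda\ge n^{-2}$, $W\ne0$ and $E(W)\le E(0)$, then some hidden unit has $\|w_i\|^2\ge cn/\ln^7n$.*

Thus, for a wide enough network, a polylogarithmic change in $\lambda$ takes the optimum from an accurate fit to the constant output. By (iii), the optimal weights reach zero by a jump.

The monotonicity theorem of [1] asserts, under its assumptions (A1)–(A3), that the OGM-PF iterates at the ends of the epochs satisfy $E(W)\le E(W^0)$. The following corollary applies to all weights with this property.

**Corollary 3.1** (Trained networks) *Take any training set with binary inputs, suppose $E(W)\le E(W^0)$, and put $B=\max\{2,E(W^0)/\lambda\}$. Then*
$$\sum_{|A|\ge k}\hat\zeta(A)^2\le C\,B^{1/3}k^{-1/2}\ln^2(Bk),\qquad k\ge2.\tag{3.3}$$
*For the parity problem with large $n$, moreover, $\tilde E(W)\ge\frac18-CE(W^0)\lambda^{-1}n^{-3/2}\ln^{12}n$.*

So when $E(W^0)=O(1)$, the penalty acts on the whole cube as a low-pass filter with cut-off degree $\lambda^{-2/3}$, up to logarithms. Theorem 3.3(ii) shows that the exponent $2/3$ cannot be lowered.

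**Remark 3.1** The proofs of (3.1) and of the upper bound in (3.2) also allow an arbitrary unpenalized bias in every unit. We do not determine the exact powers of the logarithms. Nor do we claim that OGM-PF finds the minimizers in Theorem 3.3(ii).

## 4 Explicit Networks

Let $X$ be a random variable with distribution function $g$. For $a>0$ put
$$\beta_a(t)=g\big(a(t+\tfrac12)\big)-g\big(a(t-\tfrac12)\big)=\mathbb P\big(|t-X/a|\le\tfrac12\big).$$
The network (2.1) has no biases. In their place we use the linear form $\tau=\frac2n\sum_k\xi_k$, which is concentrated near $1$. For any linear form $\ell(\xi)$ and integer $j$,
$$\beta_{a\tau}(\ell/\tau-j)=g\big(a\ell-a(j-\tfrac12)\tau\big)-g\big(a\ell-a(j+\tfrac12)\tau\big)\tag{4.1}$$
is a difference of two hidden units. The right side defines it at $\xi=0$. We also use the forms
$$S_k=\sum_{i\le k}\xi_i-\sum_{i>k}\xi_i,\qquad S=S_{\lfloor n/2\rfloor}.$$
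Each $S_k$ is a shifted binomial$(n,\frac12)$ variable with mean $k-n/2$, and $(-1)^{S_k}=-\chi$.

**Example 4.1** (Two units) Let $z=-\beta_{12\tau}(S/\tau)$, so that $q=2$ and $\|W\|^2\le Cn$. Suppose $|\tau-1|\le1/2$, which fails with probability at most $2e^{-n/8}$.

If $S=0$, then $\chi z=\tanh3\tau>1/2$, so $\gamma(\chi z/2)>0.4$. If $S\ne0$, then $|z|\le e^{-3|S|}$, so $\gamma(\chi z/2)\ge-\frac32e^{-3|S|}$. Since $0$ is a mode of $S$ and $3\sum_{s\ge1}e^{-3s}<0.2$, for large $n$ we get
$$\mathbb E\,\gamma(\chi z/2)\ge0.2\,\mathbb P(S=0)-8e^{-n/8}\ge c\,n^{-1/2}.\tag{4.2}$$

**Example 4.2** (An accurate fit) As in [3], we fit parity on slabs in several directions. The directions $S_k$ are Knuth's balancing vectors [12]. Fix $K\ge1$ and let $n\to\infty$. Put
$$\alpha=\frac{4\pi^2}{\ln n},\quad L=\lfloor n^{1/4}\rfloor,\quad D=\ln^2n,\quad I=\big\{\lfloor n/2\rfloor+rL:\ r\in\mathbf Z,\ |r|\le\lceil K\sqrt n/L\rceil\big\},$$
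$$h_a(t)=\sum_{|j|\le L}(-1)^j\beta_a(t-j),\qquad z=-n^{1/3}\sum_{k\in I}h_{\alpha\tau}(S_k/\tau).$$
By (4.1) this network has $O(K\sqrt n)$ units. Each has $\|w_i\|^2\le4\alpha^2n$ and $w_{0i}^2=n^{2/3}$. Hence $\|W\|^2=O(Kn^{3/2}/\ln^2n)$.

The function $h_a(t)$ is the expectation of $\operatorname{sgn}\cos\pi(t-X/a)$ on the event $|t-X/a|\le L+\frac12$. The Fourier series of the square wave and the formula $\mathbb E e^{\mathrm i\omega X}=\pi\omega/\sinh\pi\omega$ give the untruncated expectation:
$$\frac{4\pi}a\sum_{r\ge0}\frac{(-1)^r\cos(2r+1)\pi t}{\sinh((2r+1)\pi^2/a)}=\frac{8\pi}a e^{-\pi^2/a}\big(\cos\pi t+o(1)\big),\tag{4.3}$$
uniformly in $t$ as $a\to0$. If $|t|\le L-D/2$, then $h_a(t)$ is within $2e^{-aD/2}$ of (4.3). If $|t|\ge L+1+D/2$, then $|h_a(t)|\le2e^{-aD/2}$.

By Hoeffding's inequality and the bound $\mathbb P(S_k=s)\le n^{-1/2}$, the following hold together with probability at least $1-2e^{-K^2}-o(1)$:
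$$|\tau-1|\le n^{-1/3},\qquad \big||S_k|-L\big|>D\ \ (k\in I),\qquad S_{\min I}\le0\le S_{\max I}.$$
Assume them. If $|S_k|<L-D$, then $S_k/\tau=S_k+o(1)$. Since $e^{-\pi^2/(\alpha\tau)}\sim n^{-1/4}$, formula (4.3) gives $-\chi h_{\alpha\tau}(S_k/\tau)\ge n^{-1/4}$. Every other $k\in I$ has $|h_{\alpha\tau}(S_k/\tau)|\le n^{-10}$.

For consecutive $k\in I$ the values $S_k$ differ by at most $2L$, so some $k$ is of the first kind. Thus $\chi z\ge n^{1/12}-o(1)$ on this event, and
$$\tilde E(W)\le e^{-K^2}+o(1).\tag{4.4}$$

**Example 4.3** (Large sensitivity) Let $k$ be an integer with $1\le k\le\delta^{-1/2}$, and let $n$ be even. Put
$$\ell=2kS/\sqrt n,\qquad z=\sum_{j=1}^k\beta_{12\tau}(\ell/\tau-2j).$$
There are $2k$ units of norm $O(k)$, so $\|W\|^2\le Ck^3$. Let $F(t)=g\big(\sum_{j=1}^k\beta_{12}(t-2j)\big)$. By the central limit theorem, as $n\to\infty$,
$$\mathrm{NS}_\delta(\zeta)\to\mathbb E|F(t+h)-F(t-h)|,\qquad t=k\sqrt{1-\delta}\,Y_1,\quad h=k\sqrt\delta\,Y_2,$$
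where $Y_1,Y_2$ are independent standard normal variables.

Let $1\le j\le k$. Since $\mathbb P(|X|>3)<0.1$, we have $F\ge g(0.9)$ within distance $\frac14$ of $2j$, and $F\le g(0.1)$ within distance $\frac14$ of $2j+1$. So for $0<h\le\frac14$,
$$\int_{2j}^{2j+1}\big(F(s-h)-F(s+h)\big)\,ds=\int_{2j-h}^{2j+h}F-\int_{2j+1-h}^{2j+1+h}F\ge ch.$$
The density of $t$ is at least $c/k$ on $[0,3k]$. Sum over $j$ and restrict to $0<Y_2<\frac14$. For large $n$ this gives
$$\mathrm{NS}_\delta(\zeta)\ge ck\sqrt\delta.\tag{4.5}$$

## 5 Appendix

We work in the variables $x$. Write $x'$ for the noisy copy of $x$, and $x^{(i)}$ for $x$ with coordinate $i$ flipped. On a cube of dimension $m\ge2$, noise of rate $1/m$ flips exactly one coordinate with probability at least $1/e$. For uniform $i$, this noise rate and any $F\ge0$, we therefore have
$$\mathbb E F(x,x^{(i)})\le e\,\mathbb E F(x,x'),\qquad |\mathbb E\chi f|\le\tfrac12\mathbb E|f(x)-f(x^{(i)})|\le\tfrac e2\,\mathrm{NS}_{1/m}(f).\tag{5.1}$$
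Here and below $\chi$ may be the parity function of the cube in question with either sign.

For integers $d\ge1$ define the seminorms
$$T_d(f)^2=\sum_{|A|\ge d}|\hat f(A)|^2,\qquad M_d(f)^2=\sum_A\binom{|A|}d|\hat f(A)|^2.$$
Then $T_d\le M_d$, and $T_d(f)$ is the $L^2$ distance from $f$ to the polynomials of degree less than $d$.

We say that a random set $R$ of coordinates has *rate* $p=1/N$ if it is one of $N$ disjoint, identically distributed random sets, and $\mathbb P(A\subset R)\le p^{|A|}$ for all $A$. We use two examples:

- each coordinate belongs to $R$ independently with probability $1/N$;
- $R$ is a uniform set of size $m$, and $N=\lfloor n/m\rfloor$.

The *restriction* $\rho$ fixes the coordinates outside $R$ at independent uniform values. The restricted function is denoted by $f_\rho$. Parseval's identity (see [14, §3.3]) gives
$$\mathbb E\,T_d(f_\rho)^2=\sum_A|\hat f(A)|^2\,\mathbb P(|A\cap R|\ge d)\le p^dM_d(f)^2.\tag{5.2}$$

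**Lemma 5.1** *If $P$ is a polynomial of degree at most $d$ on a cube of any dimension and $\varphi:\mathbf R\to[0,1]$ is monotone, then $\mathrm{NS}_\delta(\varphi(P))\le10d\sqrt\delta$.*

This is the theorem of [9] combined with the reduction of [8]; see also [10]. Because [9] is a recent preprint, we include a proof at the end of this section.

**Lemma 5.2** *If $f(x)=g(b+v\cdot x)$, then $M_d(f)\le(\sqrt d\,\|v\|)^d$.*

*Proof.* We have $e^{\mathrm i\omega v\cdot x}=\prod_k(\cos\omega v_k+\mathrm ix_k\sin\omega v_k)$. The squared moduli of its Fourier coefficients are thus the law of a random set that contains each $k$ independently with probability $\sin^2\omega v_k$. Hence
$$M_d(e^{\mathrm i\omega v\cdot x})^2=\sum_{|A|=d}\prod_{k\in A}\sin^2\omega v_k\le\frac{(\omega\|v\|)^{2d}}{d!}.$$
Now use the classical integrals
$$g(t)=\frac12+\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega,\qquad \int_0^\infty\frac{\omega^d\,d\omega}{\sinh\pi\omega}=\frac{2\,d!}{\pi^{d+1}}\sum_{r\ge0}\frac1{(2r+1)^{d+1}}\le d!.$$
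The triangle inequality yields $M_d(f)\le\sqrt{d!}\,\|v\|^d$. ∎

**Lemma 5.3** *Let $\rho$ have rate $p$, write the restriction of $b+v\cdot x$ as $b_\rho+v_R\cdot x_R$, and put $\theta=\|v_R\|$. For $t\ge1$,*
$$\mathbb P(\theta>0,\ |b_\rho|\le t\theta)\le21\,t\sqrt p.$$

*Proof.* Condition on the $N$ disjoint sets. As they are identically distributed, it suffices to bound the average of the probability over the $N$ choices of $R$. Number the sets $R_1,\dots,R_N$ so that $\theta_j=\|v_{R_j}\|$ is nonincreasing, and take $R=R_j$ with $\theta_j>0$.

The sums $X_l=v_{R_l}\cdot x_{R_l}$, $l<j$, are independent symmetric summands of $b_\rho$, with $\mathbb EX_l^4\le3\theta_l^4$. By the Paley–Zygmund inequality, each satisfies $|X_l|\ge\theta_j/2$ with probability at least $1/12$. The number $K$ of such $l$ dominates a binomial$(j-1,\frac1{12})$ variable, so $\mathbb E(1+K)^{-1}\le12/j$.

Condition on the absolute values of these $K$ summands and on all other summands of $b_\rho$. The $K$ signs remain independent and uniform. By Erdős's Littlewood–Offord inequality [13], $b_\rho$ lies in a given half-open interval of length $\theta_j$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le(1+K)^{-1/2}$. At most $3t$ such intervals cover $[-t\theta_j,t\theta_j]$. The probability for $R_j$ is therefore at most $3t\sqrt{12/j}$, whose average over $j\le N$ is at most $21t/\sqrt N$. ∎

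The next lemma produces the exponent. About $Bp$ units can be heavy, and each of them matters with probability about $\sqrt p$.

**Lemma 5.4** *Let $\|W\|^2\le B$, let $d\ge1$, and let $\rho$ have rate $p$. There is an event $\mathcal G$, determined by $\rho$, such that*
$$\mathbb P(\mathcal G^c)\le CBd^{5/2}p^{3/2},\qquad \mathbb E\big[1_{\mathcal G}\,T_d(z_\rho)\big]\le2B\sqrt{pd}\,e^{-d}.\tag{5.3}$$
*If $\|w_i\|^2\le4/(e^2pd)$ for all $i\ge1$, then $\mathcal G$ always occurs.*

*Proof.* Write unit $i$ as $f_i=g(b_i+v_i\cdot x)$ with $v_i=w_i/2$, and put $\kappa_i=e\sqrt{pd}\,\|v_i\|$. Call the unit *light* if $\kappa_i\le1$ and *heavy* otherwise. For a light unit, (5.2) and Lemma 5.2 give
$$\mathbb E\,T_d((f_i)_\rho)\le e^{-d}\kappa_i^d\le e^{-d}\kappa_i.$$

There are at most $\sum_i\kappa_i^2\le e^2pdB$ heavy units. In the notation of Lemma 5.3, call a heavy unit *active* if $\theta>1/(e\sqrt d)$ and $|b_\rho|\le5d^{3/2}\theta$. Let $\mathcal G$ be the event that no heavy unit is active. Lemma 5.3 and a union bound prove the first inequality in (5.3). The last assertion of the lemma is immediate.

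Consider an inactive heavy unit. If $\theta\le1/(e\sqrt d)$, Lemma 5.2 gives $T_d((f_i)_\rho)\le e^{-d}$. Otherwise $|b_\rho|>5d^{3/2}\theta\ge d+2\sqrt d\,\theta$. By Hoeffding's inequality, the input of the unit then has the sign of $b_\rho$ and absolute value at least $d$, except with probability $e^{-2d}$. So $(f_i)_\rho$ is within $2e^{-d}$ of a constant in $L^2$. In both cases $T_d((f_i)_\rho)\le2e^{-d}\kappa_i$.

Summing over all units, we obtain
$$\mathbb E\big[1_{\mathcal G}T_d(z_\rho)\big]\le2e^{-d}\sum_i|w_{0i}|\kappa_i=e^{1-d}\sqrt{pd}\sum_i|w_{0i}|\,\|w_i\|,$$
and the last sum is at most $B/2$. ∎

For the critical penalty we need a form of Lemma 5.1 that remains useful when the polynomial is small on most of the cube.

**Lemma 5.5** *Let $V$ be a polynomial of degree at most $d$ that is nonnegative on the cube, and let $\phi=e^{-V/2}$. Then*
$$\mathbb E\big(\phi(x)-\phi(x')\big)^2\le80d\sqrt\delta\,(1-\mathbb E\phi^2).$$

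*Proof.* Denote the left side by $2\nu$ and put $\mu=1-\mathbb E\phi^2$. We may assume $\mu>0$. We have $\mathbb E\phi(x)\phi(x')=1-\mu-\nu$. Since $0\le\phi\le1$, also $\nu\le\mathbb E(1-\phi)^2\le\mu$.

Take $r=\lceil1/(4\mu)\rceil$ independent copies of the cube and put $\Phi=\prod_{j=1}^r\phi(x^j)$. This is a monotone function of $\sum_jV(x^j)$, which still has degree at most $d$. By Lemma 5.1,
$$10d\sqrt\delta\ge\mathbb E(\Phi-\Phi')^2=2\big[(1-\mu)^r-(1-\mu-\nu)^r\big]\ge2r\nu(1-\mu-\nu)^{r-1},$$
where $\Phi'$ is the value at the noisy copy. Bernoulli's inequality gives $(1-\mu-\nu)^{r-1}\ge1-2\mu(r-1)\ge\frac12$. Hence $10d\sqrt\delta\ge r\nu\ge\nu/(4\mu)$. ∎

**Lemma 5.6** *There is an absolute constant $C_0$ such that every polynomial $P$ of degree at most $d$, $d\ge1$, on a cube of dimension $m\ge C_0d^6$ satisfies $\mathbb E\,\gamma(\chi P)\le0$.*

*Proof.* There is an absolute constant $K\ge1$ such that
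$$\gamma(u)\le2u-\tfrac12u^2+K(e^{-u^2}-1+u^2),\qquad u\in\mathbf R.\tag{5.4}$$
Indeed, the last bracket is nonnegative, and $\gamma(u)=2u-u^2+O(u^3)$ near $0$. Outside a neighbourhood of $0$ the bracket is at least $c(1+u^2)$. Put $a_0=1-e^{-1/(2K)}$ and $l=\lceil(240d/a_0)^2\rceil$, and take $C_0$ so large that $m\ge2l$.

*Step 1: one subcube.* For a subcube $Q$ of dimension $l$, put
$$V=\mathbb E_QP^2,\qquad a=1-e^{-V},\qquad \Delta=\mathbb E_Qe^{-P^2}-e^{-V}.$$
Jensen's inequality gives $\Delta\ge0$. We claim that
$$\mathbb E_Q\gamma(\chi P)\le K\Delta-a/4.\tag{5.5}$$
Suppose first that $V\le1/(2K)$. Since $l>d$, we have $\mathbb E_Q\chi P=0$. So (5.4) bounds the left side by
$$-V/2+K(\Delta+V^2/2)\le K\Delta-V/4\le K\Delta-a/4.$$
Suppose next that $V>1/(2K)$, so that $a\ge a_0$. By (5.1) and Lemma 5.1, $2|\mathbb E_Q\chi\tanh P|\le60d/\sqrt l\le a/4$. Also $\tanh^2u\ge\frac12(1-e^{-u^2})$, which gives $\mathbb E_Q\tanh^2P\ge(a-\Delta)/2$. These two estimates imply (5.5).

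*Step 2: a random subcube.* Choose distinct coordinates $i_1,\dots,i_l$ uniformly at random. Let $V_r(x)$ be the average of $P^2$ over the subcube through $x$ with directions $i_1,\dots,i_r$, and put $\mu_r=1-\mathbb Ee^{-V_r}$.

Given these directions, $V_r$ is a nonnegative polynomial of degree at most $2d$ in the other $m-r\ge m/2$ variables. Moreover, $V_{r+1}(x)=\frac12\big(V_r(x)+V_r(x^{(i_{r+1})})\big)$. With $\phi=e^{-V_r/2}$, (5.1) and Lemma 5.5 therefore give
$$0\le\mu_{r+1}-\mu_r=\tfrac12\mathbb E\big(\phi(x)-\phi(x^{(i_{r+1})})\big)^2\le Cd\,m^{-1/2}\mu_r.$$
Thus $\mu_l-\mu_0\le Cld\,m^{-1/2}\mu_l$.

For the random subcube through $x$ with directions $i_1,\dots,i_l$, we have $\mathbb Ea=\mu_l$ and $\mathbb E\Delta=\mu_l-\mu_0$. Averaging (5.5) yields
$$\mathbb E\,\gamma(\chi P)\le\big(CKld\,m^{-1/2}-\tfrac14\big)\mu_l.$$
Since $l=O(d^2)$, this is nonpositive when $C_0$ is large enough. ∎

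We can now prove the results of Section 3.

**Proof of Theorem 3.1** Put $d=\lceil2\ln(B/\delta)\rceil$ and $H=Bd^{5/2}$, so that $B\sqrt d\,e^{-d}\le\delta$. It suffices to prove $\mathrm{NS}_\delta(\zeta)\le CdH^{1/3}\sqrt\delta$.

Let $p_j=2^{-j}$. Let $j_0$ be the least $j$ with $p_j\le H^{-2/3}$, and $j_1$ the greatest $j$ with $p_j\ge2\delta$. If $j_0>j_1$, then $H^{1/3}\sqrt\delta>1/2$ and the bound is trivial. So assume $j_0\le j_1$.

Attach independent uniform variables $U_k\in[0,1]$ to the coordinates, and form $x'$ by flipping those with $U_k\le\delta$. Let $\rho_j$ leave free the coordinates with $U_k\le p_j$ and fix the others at their values in $x$. This restriction has rate $p_j$. Let $\mathcal G_j$ be the corresponding event of Lemma 5.4, and put
$$\mathcal A_j=\mathcal G_j\setminus\bigcup_{j_0\le i<j}\mathcal G_i,\qquad j_0\le j\le j_1.$$
Then $\mathbb P(\mathcal A_j)\le CHp_j^{3/2}$. For $j>j_0$ this follows from $\mathcal A_j\subset\mathcal G_{j-1}^c$. For $j=j_0$ it follows from $Hp_{j_0}^{3/2}\ge2^{-3/2}$.

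The restrictions $\rho_{j_0},\dots,\rho_j$ determine $\mathcal A_j$. Given them, $x$ is uniform on the subcube of $\rho_j$, and $x'$ is its noisy copy there with rate $\delta/p_j\le1/2$. Apply Lemma 5.1 to the part of $z_{\rho_j}$ of degree less than $d$. Since $|g'|\le1/4$, we get
$$\mathbb E\big[|\zeta(x)-\zeta(x')|\ \big|\ \rho_{j_0},\dots,\rho_j\big]\le10d\sqrt{\delta/p_j}+\tfrac12T_d(z_{\rho_j}).$$
Integrate this over $\mathcal A_j$ and sum over $j$. If no $\mathcal A_j$ occurs, then $\mathcal G_{j_1}$ fails. So (5.3) gives
$$\mathrm{NS}_\delta(\zeta)\le CdH\sqrt\delta\sum_{j\ge j_0}p_j+\delta\sum_{j\ge j_0}\sqrt{p_j}+CHp_{j_1}^{3/2}.$$
As $p_{j_1}\le p_{j_0}\le H^{-2/3}$ and $p_{j_1}<4\delta$, each term is at most $CdH^{1/3}\sqrt\delta$. This proves (3.1).

The converse is (4.5) with $k=\lfloor\min\{(B/C)^{1/3},\delta^{-1/2}\}\rfloor$. ∎

**Proof of Theorem 3.2** Example 4.2, with $e^{-K^2}<\varepsilon$, provides the network. For the lower bound put $B=\max\{2,\|W\|^2\}$; we may assume $B\le n^2$. By (2.3), (5.1) and (3.1),
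$$\tfrac18-\varepsilon\le\tfrac14\mathbb E\chi\tanh(z/2)=\tfrac12\mathbb E\chi\zeta\le\tfrac e4\,\mathrm{NS}_{1/n}(\zeta)\le CB^{1/3}n^{-1/2}\ln^2n.$$
Hence $B\ge c_\varepsilon n^{3/2}/\ln^6n$, which exceeds $2$ for large $n$. ∎

**Proof of Theorem 3.3** The lower bound in (3.2) follows from (4.2), after adding units with zero weights.

For the upper bound, put $B=\|W\|^2$, $d=\lceil2\ln n\rceil$ and $m=\lceil C_0d^6\rceil$. Let $R$ be a uniform set of $m$ coordinates. For large $n$ it has rate $p\le2m/n$. On each resulting subcube, apply Lemma 5.6 to the part of $z_\rho/2$ of degree less than $d$. Since $|\gamma'|\le3$, the mean of $\gamma(\chi z/2)$ on the subcube is at most $\frac32T_d(z_\rho)$. It is also at most $1$. Lemma 5.4 now gives
$$\mathbb E\,\gamma(\chi z/2)\le\mathbb P(\mathcal G^c)+3B\sqrt{pd}\,n^{-2}\le CB\,n^{-3/2}\ln^{23/2}n.\tag{5.6}$$
Together with (2.3), this proves (i).

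For (ii), let $W^*$ be the network of Theorem 3.2 with error at most $\varepsilon/2$. If $c_\varepsilon$ is small enough, every global minimizer satisfies $\tilde E(W)\le E(W)\le E(W^*)\le\varepsilon$.

For (iii), suppose that $\|w_i\|^2\le4/(e^2pd)$ for all $i\ge1$. Then $\mathbb P(\mathcal G^c)=0$. Since $pd\le1$ for large $n$, (5.6) gives $\frac18-\tilde E(W)<n^{-2}B\le\lambda B$. This contradicts $E(W)\le E(0)$. So some unit has $\|w_i\|^2>4/(e^2pd)\ge cn/\ln^7n$. ∎

**Proof of Corollary 3.1** We have $\|W\|^2\le E(W^0)/\lambda$. With $\delta=1/k$,
$$\mathrm{NS}_\delta(\zeta)\ge\mathbb E\big(\zeta(x)-\zeta(x')\big)^2=2\sum_A\big(1-(1-2\delta)^{|A|}\big)\hat\zeta(A)^2\ge T_k(\zeta)^2.$$
So (3.1) implies (3.3). The second assertion follows from (2.4) and (3.2). ∎

**Proof of Lemma 5.1** The argument follows our recollection of the method of [9], and we claim no credit for it. Let $P$ have no zeros on $\{\pm1\}^n$ and put $f=\operatorname{sgn}P$. Let $s$ be the expected number of $i$ with $f(x)\ne f(x^{(i)})$. We first show that $s\le8d\sqrt n$.

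Let $\mathcal V_k=\{\sqrt{|P|}\,Q:\deg Q\le k\}$, with $\mathcal V_{-1}=\{0\}$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k\ominus\mathcal V_{k-1}$, which has rank $\binom nk$. Put $M=\sum_k(k-n/2)\Pi_k$, and write $\|A\|_*^2=2^{-n}\sum_{x,y}A_{xy}^2$ for a matrix $A$. Then $\|M\|_*^2=n/4$.

Multiplication by $x_i$, denoted $Z_i$, satisfies $\Pi_kZ_i\Pi_l=0$ for $|k-l|>1$. With the unitary $U=\sum_k\mathrm i^k\Pi_k$, it follows that
$$MZ_i-Z_iM=(UZ_iU^*-U^*Z_iU)/(2\mathrm i).$$
This matrix has operator norm at most $1$. Looking at its rows, we get
$$\sum_{y:\,y_i\ne x_i}M_{xy}^2\le\tfrac14\qquad\text{for all }x,i.\tag{5.7}$$
Split $\|M\|_*^2=m_0+m_1+m_2$ according to whether the Hamming distance between $x$ and $y$ is $0$, $1$ or at least $2$. Summing (5.7) gives $m_1+2m_2\le n/4$. Hence $m_2\le m_0$ and $m_1\ge n/4-2m_0$.

Let $m'$ be the part of $m_1$ with $f(x)\ne f(y)$. By (5.7), $m_1\le m'+(n-s)/4$, so $s\le4m'+8m_0$. Let $G$ be multiplication by $\chi f$. This function takes equal values at $x$ and $y$ for every pair counted in $m_0$ or $m'$. Therefore
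$$s/2\le4(m_0+m')\le\|GM+MG\|_*^2=\sum_{k,l}(k+l-n)^2\|\Pi_kG\Pi_l\|_*^2.$$

The numbers $\|\Pi_kG\Pi_l\|_*^2$ form a probability law with binomial$(n,\frac12)$ marginals. They vanish for $k+l+d<n$, because $\chi$ is orthogonal to all polynomials of degree less than $n$. Under this law, $Y=k-n/2$ and $Y'=n/2-l$ are equally distributed, and $Y'-Y\le d$. The function $\psi(t)=t|t|$ satisfies
$$\tfrac12(Y-Y')^2\le|\psi(Y)-\psi(Y')|\le|Y-Y'|(|Y|+|Y'|).$$
Since $\mathbb E\psi(Y)=\mathbb E\psi(Y')$, we conclude that
$$s/2\le\mathbb E(Y-Y')^2\le4\,\mathbb E\big(\psi(Y')-\psi(Y)\big)_+\le4d\,\mathbb E(|Y|+|Y'|)\le4d\sqrt n.$$

Now assign the coordinates independently and uniformly to $N=\lfloor1/\delta\rfloor\ge2/(3\delta)$ blocks, and multiply each block of a uniform $x$ by its own sign. Then $f$ becomes the sign of a polynomial of degree at most $d$ in the $N$ signs. Flipping one random sign produces noise of rate $1/N$, which therefore changes $f$ with probability at most $8d/\sqrt N\le10d\sqrt\delta$. By the Fourier formula used for Corollary 3.1, this probability increases with the rate on $(0,1/2]$, so the bound also holds at rate $\delta$.

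Finally, each set $\{\varphi(P)>t\}$ is a threshold set of $P$. Integrating over $t\in[0,1]$ proves the lemma. ∎
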